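# On exchange formulations of matching and even factor polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Path-matchings and even factors were introduced to bring non-bipartite matching and matroid intersection into one theory, and their degree sequences lead to valuated jump systems. We show that the edge polyhedra cannot be recovered compactly from such exchange structures. Consider a linear program whose variables are grouped into blocks and linked by arbitrary linear equations. Each block ranges over a polytope whose edge vectors have at most two nonzero entries outside $q$ fixed coordinates. This covers all matroids, polymatroids, delta-matroids and finite jump systems ($q=0$), and their valuated versions ($q=1$). If such a program has $N$ variables and projects onto the matching or even factor polyhedron of the complete graph on $n$ vertices, with $n$ large and even, then $(q+1)\log_2N\ge n^{1/500}$.

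## 1 Introduction

An *even factor* of a digraph is the edge set of a collection of vertex disjoint dipaths and even dicycles. The notion grew out of the path-matchings of Cunningham and Geelen [4], which were designed to contain both matching and matroid intersection. Király and Makai [10] gave integrality and total dual integrality results for even factors in *hardly symmetric* digraphs, those in which every odd dicycle can be reversed. Their systems have an inequality for each odd set.

Even factors also have exchange properties. Kobayashi and Takazawa [11] proved that in hardly symmetric digraphs their degree sequences form a jump system, on which hardly symmetric weights induce an M-concave function. It is therefore natural to ask whether odd sets are needed as a separate device. Can the polyhedra be written, with polynomially many auxiliary variables, in terms of matroids, jump systems and their valuations?

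We use a model that contains all of these. An *edge vector* of a polytope is the difference of two adjacent vertices. A polytope is an *exchange polytope of order $q$* if it has at most $q$ *special* coordinates such that every edge vector has at most two nonzero entries among the other, *ordinary*, coordinates. The following are examples.

- Order 0 gives the polybasic polytopes of Fujishige, Makino, Takabatake and Kashiwabara [6]. They include intervals, polymatroids, base polytopes and bisubmodular polytopes. By [2], they also include the convex hulls of delta-matroids and of finite jump systems.
- Let $f$ be an M-convex function on a finite jump system [13], such as the negative of a valuated matroid or delta-matroid. The convex hull of its epigraph, cut off at a large height, has order 1. Indeed, the minimizers of $f$ plus a linear function form a jump system.
- Every polytope in $\mathbb R^{q+2}$ has order $q$.

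An *exchange formulation* of a polytope $P$, of *size* $N$ and *order* $q$, is a representation
$$P=\pi(S\cap Q),\qquad Q=Q_1\times\dots\times Q_m\subseteq\mathbb R^N. \tag{1}$$
Here the *blocks* $Q_i$ are exchange polytopes of order $q$, $S$ is an affine subspace, and $\pi$ is an affine map. Nothing is assumed about the coefficients, the number of facets or the computability of the blocks. Ordinary extended formulations are the case in which each block is an interval holding a slack variable. Matroid intersection and submodular flow polytopes, with linear side constraints, are further special cases.

Rothvoss [17] proved that ordinary extended formulations of the matching polytope have size $2^{\Omega(n)}$. Braun and Pokutta [3] extended this to close approximations, and a recent preprint [14] treats semidefinite lifts. These bounds do not apply to (1), where a single block can already have exponential extension complexity [16]. Nor is matching hard in every strengthened model: it has polynomial *virtual* extension complexity [19]. Fiorini and Pashkovich [5] proved lower bounds for formulations by uncapacitated flows. They also proposed determining the expressive power of richer tools, naming polymatroids and their intersections.

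Let $V$ be the vertex set of $K_n$, and let $\delta(W)$ be the set of edges leaving $W\subseteq V$. Logarithms are to base 2. Our main result is the following.

**Theorem 1.1.** *Let $n$ be even and sufficiently large. Suppose that the polytope $P$ contains the incidence vectors of all perfect matchings of $K_n$, and that*
$$y(\delta(W))\ge 1-1/n\quad\text{for every } y\in P \text{ and every } W\subseteq V,\ |W|\text{ odd}. \tag{2}$$
*Then every exchange formulation of $P$ of size $N$ and order $q$ satisfies*
$$(q+1)\log N\ge n^{1/500}.$$

The exponent has not been optimized, and for ordinary linear programs the bound of [17] is much stronger. As in [17], the contradiction comes from comparing a quadratic number of pairs of matching edges with a slack that grows only linearly. However, (1) supplies no small nonnegative factorization of the slack matrix. We replace it by two tools. The first is an inequality for arbitrary polytopes whose edges have bounded slope. The second is a restriction of the problem after which every coordinate depends on few vertices of $K_n$.

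## 2 Preliminaries

Fix a formulation (1) of a polytope $P$ as in Theorem 1.1. We may assume $q\le N$, and we have $N\ge\dim P\ge n$. Put
$$D=(q+2)\lceil\log N\rceil .$$
Thus $D$ is large when $n$ is large. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

The *elements* of a block are its ordinary coordinates together with one extra element $0$. Let $T_0$ be the span of the special unit vectors of the block. For an ordinary coordinate $g$ with unit vector $\chi_g$, let $T_g=T_0+\mathbb R\chi_g$. There are at most $2N$ elements in all. Whenever two elements $g,g'$ occur together, they belong to the same block, and they may coincide.

A vector is *admissible* if it lies in some $T_g+T_{g'}$. These subspaces have dimension at most $q+2$, and every edge vector of $Q$ is admissible.

Two auxiliary lemmas are proved in Section 6. The first adapts the bunches of Thorup and Zwick [18].

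**Lemma 2.1.** *For every seminorm on $\mathbb R^N$, each element $g$ can be given a set $H(g)$ of $O(\log^2N)$ elements of its block, called its hubs, with the following property. For all $p\in T_g$ and $p'\in T_{g'}$ there are $h\in H(g)\cap H(g')$ and $z\in T_h$ such that*
$$\|p-z\|+\|z-p'\|\le O(\log N)\,\|p-p'\|.$$

The second uses the density-restoring argument of communication complexity, see [7].

**Lemma 2.2.** *Let $f:\{0,1\}^m\to[2^{-r},1]$, where $r\ge2$ and $m\ge1024\,rs^2$. Let $I=(i_1,\dots,i_s)$ be a uniformly random sequence of distinct coordinates. For $\sigma\in\{0,1\}^s$, let $f_I(\sigma)$ be the mean of $f$ on the subcube where the coordinates $I$ have the values $\sigma$. For every $b\ge1$, the following holds with probability at least $1-2^{-b}$. For every $\sigma$ there is a set $Y$ of at most $b$ positions such that*
$$\tfrac12\le f_I(\sigma')/f_I(\sigma)\le2\quad\text{whenever $\sigma'$ agrees with $\sigma$ on $Y$.}$$

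We now attach seminorms to the formulation. For each perfect matching $M$, choose $x_M\in S\cap Q$ projecting to its incidence vector. For odd $W$, the minimum of $y(\delta(W))$ over $P$ is $1-\varepsilon_W$ with $0\le\varepsilon_W\le1/n$. By linear programming duality, we can add to $x\mapsto\pi(x)(\delta(W))$ an affine function vanishing on $S$, so that the sum has this same minimum over all of $Q$. If $-c^W$ is the linear part of the sum, then
$$s(W,M):=\max_{x\in Q}c^Wx-c^Wx_M=|M\cap\delta(W)|-1+\varepsilon_W. \tag{3}$$

Put $\|u\|_{\max}=\max_W|c^Wu|$. Restrict the functionals $c^W$ to a subspace $T_g+T_{g'}$, and choose among them a basis of their span with maximum absolute determinant. By Cramer's rule, every restriction is a combination of the chosen ones with coefficients in $[-1,1]$. Over all subspaces this selects at most $N^4$ odd sets. Let $\mu_0$ be the uniform distribution on them.

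For a probability distribution $\mu$ on odd sets, let $\mu^+=(1-N^{-2})\mu+N^{-2}\mu_0$ and define
$$\|u\|_\mu=\mathbb E_{W\sim\mu^+}|c^Wu|,\qquad s(\mu,M)=\mathbb E_{W\sim\mu^+}\,s(W,M).$$
Both are affine in $\mu$. For admissible $u$ we have
$$N^{-6}\|u\|_{\max}\le N^{-2}\,\mathbb E_{W\sim\mu_0}|c^Wu|\le\|u\|_\mu\le\|u\|_{\max}, \tag{4}$$
and (3) gives
$$s(\mu,M)\le\mathbb E_{W\sim\mu}|M\cap\delta(W)|-1+2/n. \tag{5}$$

Finally, in each $T_g+T_{g'}$ take an $N^{-13}$-net of the sphere $\|u\|_{\max}=1$, with distances measured by $\|\cdot\|_{\max}$. Let $\mathcal N$ be the union of these nets. By the usual volume bound we can have $|\mathcal N|\le 4N^2(3N^{13})^{q+2}=2^{O(D)}$.

## 3 Edges of bounded slope

If two points of a polytope both maximize the objectives $c_1,\dots,c_k$, then their difference is spanned by edge vectors orthogonal to all the $c_j$. This section proves a quantitative version for nearly optimal points, with a loss independent of the dimension. The statement was suggested by Razborov's theorem on submodular complexity measures [15], but it needs no submodularity.

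**Lemma 3.1.** *Let $x,y$ be points of an arbitrary polytope $Q$, and let $\lambda(c)=2\max_{z\in Q}cz-cx-cy$. Suppose that the linear functionals $\psi,c_1,\dots,c_k$ satisfy $(\psi u)^2\le\sum_j(c_ju)^2$ for every edge vector $u$ of $Q$. Then*
$$|\psi(x-y)|\le6(k+6)\sum_j\lambda(c_j).$$

*Proof.* The function $\lambda$ is sublinear, and $\lambda(c)\ge|c(x-y)|$. For $a\in\mathbb R^k$ and $\tau\in\mathbb R$ put
$$\Phi(a,\tau)=\lambda\Big(\sum_j(1+a_j)c_j+\tau\psi\Big).$$
Let $Q'\subseteq\mathbb R^{k+1}$ be the image of $Q$ under $(c_1,\dots,c_k,\psi)$. Up to a translation and an affine term, $\Phi$ is twice the support function of $Q'$. Across the normal cone of an edge, the gradient of a support function jumps by the edge vector $w$, which is orthogonal to that cone. Hence the distributional Hessian of $\Phi$ is a sum of matrices $ww^{\mathsf T}$ multiplied by nonnegative measures. Each such $w$ is parallel to the image of an edge vector of $Q$. The assumption therefore gives
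$$\partial_\tau^2\Phi\le\Delta_a\Phi, \tag{6}$$
where $\Delta_a$ is the Laplacian in $a$.

Let $r=\max\{0,1-|a|^2-3|\tau|\}$ and $r_0(a)=r(a,0)$. With $\delta_0$ denoting the Dirac measure,
$$\Delta_a(r^3)=24|a|^2r-6kr^2\le24r,\qquad \partial_\tau^2(r^3)=54r-18r_0^2\,\delta_0(\tau).$$
Integrate (6) against $r^3$ and integrate by parts. This is justified by first convolving $\Phi$ with a smooth nonnegative kernel. Since $\Phi\ge0$, we obtain
$$30\iint\Phi\, r\,da\,d\tau\le18\int\Phi(a,0)\,r_0^2\,da .$$
For $|a|\le1$, sublinearity gives $\Phi(a,0)\le2\sum_j\lambda(c_j)$. We also have $\Phi(a,\tau)+\Phi(a,-\tau)\ge2|\tau|\,|\psi(x-y)|$ and $\int|\tau|\,r\,d\tau=r_0^3/27$. Therefore
$$\frac{30}{27}\,|\psi(x-y)|\int r_0^3\,da\le36\sum_j\lambda(c_j)\int r_0^2\,da .$$
The formula $\int r_0^p\,da=\pi^{k/2}\Gamma(p+1)/\Gamma(p+1+k/2)$ shows that $\int r_0^2/\int r_0^3=(k+6)/6$. The lemma follows. □

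To apply this to our formulation, we compress a distribution of objectives into $O(D)$ objectives. We use heavy-tailed random sums, as in Indyk's sketches [8].

**Lemma 3.2.** *If $|\psi u|\le\|u\|_\mu$ for every admissible $u$, then all perfect matchings $M,M'$ satisfy*
$$|\psi(x_M-x_{M'})|\le O(D^3)\,\big(s(\mu,M)+s(\mu,M')\big).$$

*Proof.* Let $m=16N^6$. For $i=1,\dots,m$ take, all independently, a set $W_i\sim\mu^+$, a fair bit $\beta_i$, and a number $\zeta_i\in[1,m]$ with $\Pr[\zeta_i\ge\theta]=1/\theta$ for $1\le\theta\le m$. Put
$$c=\frac1m\sum_i\beta_i\zeta_i\,c^{W_i}.$$
Define $\lambda$ from $x_M$ and $x_{M'}$. Sublinearity gives $\mathbb E\lambda(c)\le(1+\ln m)(s(\mu,M)+s(\mu,M'))$.

Fix $u\in\mathcal N$, and let $b_i=|c^{W_i}u|/m$ and $B=\sum_i b_i$. By (4) and Chebyshev's inequality, $B\ge\|u\|_\mu/2$ with probability at least $3/4$. Condition on such a choice of the $W_i$.

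The terms with $b_i\ge B/(2m)$ sum to at least $B/2$. Each of them satisfies $\zeta_ib_i\ge B/2$ with probability $\min\{1,2b_i/B\}$. So at least one does with probability at least $1-1/e$. In that case one of the two values of its bit $\beta_i$ gives $|cu|\ge B/4$, whatever the other bits are. Altogether,
$$\Pr\big[\,|cu|\ge\|u\|_\mu/8\,\big]>1/5 .$$

Take $k=O(D)$ independent copies $c_1,\dots,c_k$ of $c$. By the union bound and Markov's inequality, there is an outcome in which $\max_j|c_ju|\ge\|u\|_\mu/8$ for all $u\in\mathcal N$ and
$$\sum_j\lambda(c_j)\le O(D^2)\,\big(s(\mu,M)+s(\mu,M')\big).$$
Always $|c_ju|\le m\|u\|_{\max}$. Hence an admissible $u$ with $\|u\|_{\max}=1$ satisfies
$$\max_j|c_ju|\ge\|u\|_\mu/8-(m+1)N^{-13}\ge\|u\|_\mu/16$$
by (4). Now apply Lemma 3.1 to $\psi$ and $16c_1,\dots,16c_k$. □

## 4 A restriction with small supports

The objective $c^W$ may depend on $W$ in an arbitrary way. The next theorem finds a small vertex set $U$ on which, after averaging over the outside, each element is sensitive to only a few vertices.

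Let $U\subseteq V$ have even size, let $F$ be a perfect matching on $V-U$, and let $F_0\subseteq F$. For odd $Z\subseteq U$, let $\mu_Z$ be the distribution of $Z\cup\omega$, where $\omega$ is the vertex set of a uniformly random subset of $F_0$. We write $\|u\|_Z$ for $\|u\|_{\mu_Z}$. A set is called *small* if it has 1, 3 or 5 members.

**Theorem 4.1.** *Suppose that $n$ is sufficiently large and $n\ge D^{490}$, and put $t=D^{34}$. Then there are $U,F,F_0$ as above with $|U|=2t$, an odd number $d\le t$, and for each element $g$ a set $X(g)\subseteq U$ of size $O(D)$, such that the following hold for all $u\in T_g+T_{g'}$.*

(a) *If the small sets $Z,Z'\subseteq U$ have the same intersection with $X(g)\cup X(g')$, then $\|u\|_Z\le O(D^6)\|u\|_{Z'}$.*

(b) *Let $\nu$ be the average of $\mu_{Z'}$ over the $d$-element subsets $Z'$ of $U$. Then $\|u\|_Z\le O(D^5)\|u\|_\nu$ for every small $Z\subseteq U$.*

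It is essential in (a) that the sets $X(g)$ belong to single elements and not to pairs of elements.

Section 5 draws the consequences of Theorem 1.1 for even factors. The remaining sections prove the lemmas of Section 2, Theorem 1.1 and Theorem 4.1, in this order.

## 5 Even factor polyhedra

Let $G$ be the complete symmetric digraph on $V$. Following [10], $\mathrm{EF}(G)$ consists of the nonnegative vectors whose in- and out-degrees are at most 1 and whose total inside each odd set $W$ is at most $|W|-1$. Adding the entries of opposite edges maps it onto the polytope $\mathrm{SEF}(G)$. Let $\mathrm M(K_n)$ denote the matching polytope.

**Corollary 5.1.** *For large even $n$, the bound $(q+1)\log N\ge n^{1/500}$ holds for every exchange formulation of $\mathrm M(K_n)$, of $\mathrm{SEF}(G)$, of $\mathrm{EF}(G)$, and of the convex hull of the even factors of $G$. It also holds for every polytope $P'$ with*
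$$\mathrm M(K_n)\subseteq P'\subseteq(1+n^{-2})\,\mathrm M(K_n).$$

*Proof.* Affine images and affine sections change neither size nor order. Intersect $P'$ with the equations $y(\delta(v))=1$ for $v\in V$. The section contains all perfect matchings, and for odd $W$ its points satisfy
$$y(\delta(W))\ge|W|-(1+n^{-2})(|W|-1)\ge1-1/n .$$
So Theorem 1.1 gives the bound for $P'$, and in particular for $\mathrm M(K_n)$.

By [10, Section 4], $\mathrm{SEF}(G)=2\,\mathrm M(K_n)$. This is the image of $\mathrm{EF}(G)$. It is also the image of the convex hull of even factors, because every matching yields an even factor consisting of 2-cycles. □

In particular, weighted matching cannot be expressed by an affine projection from a matroid intersection or submodular flow problem of polynomial size. This remains so for arbitrary matroids and submodular functions, and after adding polynomially many linear constraints and convexified valuated jump systems of polynomial dimension.

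Our proof does not cover blocks whose edge vectors have three nonzero ordinary entries. We also do not know whether the matching polytope is a projection of a section of a polytope with polynomially many edge directions.

## 6 Hubs and random subcubes

*Proof of Lemma 2.1.* First consider a semimetric $\rho$ on $m\le N$ points, and let $\ell=\lceil\log N\rceil$. Order the points at random, and let $A_i$ consist of the first $\lceil m/2^i\rceil$ points, for $0\le i\le\ell$. For each $i$, put into $H(g)$ the $2\ell$ points of $A_i$ nearest to $g$, or all of $A_i$ if it is smaller. Ties are broken by a fixed order.

Given $A_i$, with $i<\ell$, the points chosen for $g$ all miss $A_{i+1}$ with probability at most $N^{-2}$. Fix an ordering in which this happens for no $g$ and no $i$.

Let $\rho(g,g')=\theta$. Suppose that one of the two points, say $g$, is within $i\theta$ of $A_i$. This is true for $i=0$. Let $h\in H(g)$ be a nearest point of $A_i$ to $g$. If $h\notin H(g')$, then $i<\ell$, and the points of $A_i$ chosen for $g'$ are within $(i+1)\theta$ of $g'$. Hence $g'$ is within $(i+1)\theta$ of $A_{i+1}$, and we can continue. The process ends with a common hub within $(\ell+1)\theta$ of both points.

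Now fix a block and let $\|u\|'=\min_{w\in T_0}\|u-w\|$. For the ordinary coordinates with $\|\chi_g\|'>0$, put $\hat\chi_g=\chi_g/\|\chi_g\|'$ and $\rho(g,g')=\min_\pm\|\hat\chi_g\pm\hat\chi_{g'}\|'$. Take hubs for this semimetric, and make $0$ a hub of every element of the block.

Let $\theta=\|p-p'\|$, $\alpha=\|p\|'$ and $\alpha'=\|p'\|'$. If $\alpha\le\theta$, some $z\in T_0$ has $\|p-z\|\le\theta$. Otherwise $\alpha,\alpha'>0$, and
$$\alpha\,\rho(g,g')\le\|p-(\alpha/\alpha')p'\|'\le\theta+|\alpha-\alpha'|\le2\theta .$$
The common hub $h$ found above then gives $z\in T_h$ with $\|p-z\|=\alpha\,\rho(g,h)\le2(\ell+1)\theta$. In both cases the triangle inequality bounds $\|z-p'\|$. □

*Proof of Lemma 2.2.* Suppose that the set $\mathcal B$ of sequences violating the conclusion has probability more than $2^{-b}$. Choose a violating pattern $\sigma(I)$ for each $I\in\mathcal B$.

A *stem* prescribes, for each position $j$ in some set $Y$, both the coordinate $i_j$ and the value $\sigma_j$. Choose a stem maximizing
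$$(m/4)^{|Y|}\,\Pr[\,I\in\mathcal B\text{ and }(I,\sigma(I))\text{ agrees with the stem}\,].$$
The maximum exceeds $2^{-b}$, and the probability is at most $(2/m)^{|Y|}$. Hence $|Y|<b$. Let $\mathcal B'$ consist of the members of $\mathcal B$ that agree with the stem. By maximality, a given set of $j$ coordinates outside the stem is contained in at most a fraction $(2s)^j(4/m)^j$ of them.

Let $\bar f$ be the mean of $f$ on the subcube $C$ defined by the stem. Each $I\in\mathcal B'$ has a pattern $\sigma'(I)$, agreeing with the stem, for which $|f_I(\sigma'(I))-\bar f|>\bar f/3$. Otherwise $Y$ would satisfy the conclusion for $\sigma(I)$. Keep at least half of $\mathcal B'$ so that these deviations have the same sign.

Let $\varphi$ be the density, relative to the uniform measure on $C$, of the mixture of the uniform measures on the retained subcubes $(I,\sigma'(I))$. Then
$$|\mathbb E_C\, f\cdot(\varphi-1)|>\bar f/3. \tag{7}$$

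A Fourier coefficient $\hat\varphi(T)$ is bounded in absolute value by the fraction of retained sequences that contain $T$. For $|T|=j\ge1$, these bounds are at most $(16s/m)^j$ and sum to at most $s^j$. So the degree $j$ part of $\varphi$ has squared $L^2$-norm at most $(16s^2/m)^j$.

Bonami's inequality [1] states that, for $r\ge2$, the $L^r$-norm of a polynomial of degree $j$ on the cube is at most $(r-1)^{j/2}$ times its $L^2$-norm. It gives
$$\|\varphi-1\|_{L^r}\le\sum_{j\ge1}(16rs^2/m)^{j/2}\le1/7 .$$
Since $2^{-r}\le f\le1$, the $L^{r/(r-1)}$-norm of $f$ on $C$ is at most $\bar f^{\,1-1/r}\le2\bar f$. By Hölder's inequality the left side of (7) is at most $2\bar f/7$, a contradiction. □

## 7 Proof of Theorem 1.1

*Proof of Theorem 1.1.* Suppose that $(q+1)\log N<n^{1/500}$. Then $D\le4n^{1/500}$, so Theorem 4.1 applies for large $n$. We identify a perfect matching $M$ on $U$ with the perfect matching $M\cup F$ on $V$. Every $W$ in the support of $\mu_Z$ is then crossed by as many matching edges as $Z$ is.

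Let $\mu_*$ be the average of $\mu_{\{v\}}$ over $v\in U$. Take the hubs of Lemma 2.1 for $\|\cdot\|_{\mu_*}$, and put
$$X^+(g)=X(g)\cup\bigcup_{h\in H(g)}X(h).$$
Then $|X^+(g)|=O(D^3)$.

Let $R$ be a sequence of five distinct vertices of $U$, which we call $1,\dots,5$. Let $M$ be a perfect matching on $U$ containing the edges $12$ and $34$. Let $M'$ arise from $M$ by replacing them with $13$ and $24$.

Call the following ten sets *tight*: the eight odd subsets of $\{1,2,3,4\}$, the set $\{5\}$, and $R$. Each is crossed by exactly one edge of $M$ and exactly one edge of $M'$. Let $\tau_R$ be the average of $\mu_*$ and the ten distributions $\mu_Z$ with $Z$ tight. By (5),
$$s(\tau_R,M)+s(\tau_R,M')\le4/n. \tag{8}$$
In contrast, $Z_0=\{1,2,5\}$ is crossed once by $M$ and three times by $M'$. Put $c_R=\mathbb E_{W\sim\mu_{Z_0}}c^W$. Then $|c_Ru|\le2\|u\|_{Z_0}$, and (3) gives
$$c_R(x_M-x_{M'})=2. \tag{9}$$

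An element $g$ is *good for $R$* if $X^+(g)\cap R$ is either $\{5\}$ or a subset of $\{1,2,3,4\}$ with at most two members.

**Claim 7.1.** *If $g$ and $g'$ are good for $R$ and $u\in T_g+T_{g'}$, then $\|u\|_{Z_0}\le O(D^{19})\|u\|_{\tau_R}$.*

*Proof.* Put $A=X^+(g)\cap R$, $B=X^+(g')\cap R$ and $\theta=11\|u\|_{\tau_R}$. Thus $\theta$ bounds $\|u\|_{\mu_*}$, and it bounds $\|u\|_Z$ for every tight $Z$. Let $L=O(D^6)$ be the factor in Theorem 4.1(a).

Suppose first that $A\cap B\ne\emptyset$. If $A=B=\{5\}$, let $Z=\{5\}$. Otherwise $A\cup B$ is a subset of $\{1,2,3,4\}$ that misses one of these four vertices, say $i$, and we let $Z=\{1,2\}\triangle\{i\}$. In both cases $Z$ is tight and agrees with $Z_0$ on $A\cup B$. Hence $\|u\|_{Z_0}\le L\theta$.

Now suppose that $A\cap B=\emptyset$. Write $u=p-p'$ with $p\in T_g$ and $p'\in T_{g'}$, and take $h$ and $z\in T_h$ from Lemma 2.1. Since $X(h)\subseteq X^+(g)\cap X^+(g')$, the set $X(h)$ is disjoint from $R$. For $j=0,1,2$, let $a_j$ be the largest of the numbers
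$$\|p-z\|_Z\ \text{ with }|Z\cap A|\le j,\qquad \|p'-z\|_Z\ \text{ with }|Z\cap B|\le j,$$
where $Z$ ranges over the odd subsets of $R$.

We have $\|p-z\|_{\mu_*}=O(D)\theta$, and at least half of $U$ lies outside $X(g)\cup X(h)$. So some vertex $v$ outside this set has $\|p-z\|_{\{v\}}=O(D)\theta$. The same argument applies to $p'-z$. By Theorem 4.1(a), $a_0=O(LD)\theta$.

Let $|Z\cap A|=j\in\{1,2\}$. There is a tight set $Z'$ with $Z'\cap A=Z\cap A$ and $|Z'\cap B|\le j-1$. For $j=1$ take $Z\cap A$, and for $j=2$ add to $A$ a third member of $\{1,2,3,4\}$. Then
$$\|p-z\|_Z\le L\|p-z\|_{Z'}\le L(\theta+a_{j-1}).$$
By symmetry, $a_j\le L(\theta+a_{j-1})$. Hence $\|u\|_{Z_0}\le2a_2=O(L^3D)\theta$. □

The next claim is a linear form of McShane's extension argument [12].

**Claim 7.2.** *There is a linear functional $\psi_R$ that agrees with $c_R$ on $T_g$ for every good $g$, and satisfies $|\psi_Ru|\le O(D^{19})\|u\|_{\tau_R}$ for every admissible $u$.*

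*Proof.* We treat the blocks separately. On a block without good elements, take $\psi_R=0$. On any other block, start with $\psi_R=c_R$ on the spaces $T_g$ with $g$ good. These spaces contain $T_0$. By Claim 7.1, the required inequality holds on the sum of any two of them, with a factor $K=O(D^{19})$.

Add the remaining ordinary coordinates $g$ one at a time. By homogeneity, it suffices to choose $\psi_R\chi_g$ in all the intervals
$$\big[\,\psi_Rp-K\|\chi_g-p\|_{\tau_R},\ \ \psi_Rp+K\|\chi_g-p\|_{\tau_R}\,\big],$$
where $p$ ranges over the union of the spaces already treated. For two such vectors $p$ and $p'$, the inequality already holds for $p-p'$. By the triangle inequality their intervals meet. Pairwise intersecting compact intervals have a common point. □

Put $\phi_R=c_R-\psi_R$. By Lemma 3.2 and (8), $|\psi_R(x_M-x_{M'})|=O(D^{22}/n)\le1$. Together with (9) this gives
$$\phi_R(x_M-x_{M'})\ge1. \tag{10}$$
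By Theorem 4.1(b), $|\phi_Ru|\le O(D^{24})\|u\|_\nu$ for every admissible $u$. Moreover, $\phi_R$ vanishes on $T_g+T_{g'}$ when both $g$ and $g'$ are good for $R$.

Now choose the pair $(M,R)$ uniformly at random, subject to $12,34\in M$. The replacement of edges is a bijection, so $(M',R)$ is uniform subject to $13,24\in M'$. Define the conditional means
$$\bar\phi_M=\mathbb E[\phi_R\mid M],\qquad \bar\phi'_{M'}=\mathbb E[\phi_R\mid M'].$$

**Claim 7.3.** *For admissible $u$, both $|\bar\phi_Mu|$ and $|\bar\phi'_{M'}u|$ are at most $O(D^{30}/t^2)\|u\|_\nu$.*

*Proof.* Given $M$, the edges of $M$ that meet $R$ are three uniformly random distinct edges out of $t$. If $g$ is not good for $R$, then $X^+(g)$ meets at least two of them. This has probability at most $3|X^+(g)|^2/(t(t-1))=O(D^6/t^2)$. Hence $\phi_Ru=0$ except with probability $O(D^6/t^2)$. The same argument applies given $M'$. □

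Fix a perfect matching $M_0$ on $U$. By (5), $s(\nu,M)\le t$ for every perfect matching $M$ on $U$. Take expectations in (10), and apply Lemma 3.2 with Claim 7.3:
$$1\le\mathbb E\,\bar\phi_M(x_M-x_{M_0})-\mathbb E\,\bar\phi'_{M'}(x_{M'}-x_{M_0})\le O(D^{30}/t^2)\cdot O(D^3)\cdot t .$$
Since $t=D^{34}$, the right side is $O(1/D)$. This is a contradiction for large $n$. □

## 8 Proof of Theorem 4.1

*Proof of Theorem 4.1.* Let $\kappa=2D^{243}$. Assign the labels $[\kappa]=\{1,\dots,\kappa\}$ to distinct vertices uniformly at random. Let $F_0$ be a uniformly random perfect matching on the unlabelled vertices. This defines $\|\cdot\|_Z$ for every odd set $Z$ of labels.

A *frame* $(Z,J)$ consists of a small set $Z\subseteq[\kappa]$ and a set $J$ of disjoint pairs in $[\kappa]-Z$. For $\sigma\subseteq J$, write $\|u\|_\sigma$ for the seminorm belonging to the union of $Z$ and the pairs in $\sigma$.

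The frame is *regular* if, for every admissible $u$ and every $\sigma\subseteq J$, there is a set $Y(u,\sigma)\subseteq J$ of at most $b$ pairs such that
$$\tfrac13\|u\|_\sigma\le\|u\|_{\sigma'}\le3\|u\|_\sigma\quad\text{whenever $\sigma'$ agrees with $\sigma$ on }Y(u,\sigma). \tag{11}$$
Here $b=\lceil\log(N^8|\mathcal N|)\rceil=O(D)$.

**Claim 8.1.** *Each fixed frame is regular with probability at least $1-N^{-8}$.*

*Proof.* Condition on the vertices whose labels are not covered by $J$. Condition also on the unlabelled matching formed by $F_0$ together with the pairs of $J$. This matching has $m\ge n/4$ edges, and the pairs of $J$ form a uniformly random sequence of distinct edges in it.

A point of $\{0,1\}^m$ selects some of these edges. Their vertices, together with $Z$, form an odd set $W$. For $u\in\mathcal N$, consider the function
$$f=(1-N^{-2})|c^Wu|+N^{-2}\,\mathbb E_{W'\sim\mu_0}|c^{W'}u|.$$
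By (4) it takes values in $[N^{-6},1]$, and its subcube means are the numbers $\|u\|_\sigma$. Lemma 2.2 applies, since $(\log N)\kappa^2=O(D^{487})$. A union bound over $\mathcal N$ gives (11), with 2 in place of 3, for all $u\in\mathcal N$ with the stated probability.

If $u$ is admissible and $\|u\|_{\max}=1$, then replacing $u$ by a nearest point of its net changes every $\|u\|_\sigma$ by at most $N^{-13}$. By (4), this yields (11) for $u$. The other admissible vectors follow by scaling, the case $\|u\|_{\max}=0$ being trivial. □

The next claim passes from vectors to single elements. Its use of many simultaneous random changes is in the spirit of Katz and Trevisan [9].

**Claim 8.2.** *In a regular frame, each element $g$ has a set $J(g)\subseteq J$ of $O(D^4)$ pairs with the following property. If $u\in T_g+T_{g'}$ and $e\in J-J(g)-J(g')$, then each of $\|u\|_Z$ and $\|u\|_{Z\cup e}$ is at most $O(D)$ times the other.*

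*Proof.* For each $\sigma\subseteq J$, take hubs $H_\sigma(g)$ for $\|\cdot\|_\sigma$. For each $h\in H_\sigma(g)$, choose a basis $(u_i)$ of $T_g+T_h$ such that $u=\sum_i\alpha_iu_i$ implies $|\alpha_i|\,\|u_i\|_\sigma\le\|u\|_\sigma$ for all $i$. To obtain one, take unit vectors of maximum determinant modulo the kernel of the seminorm, and add a basis of the kernel.

Let $Y_\sigma(g)$ be the union of the sets $Y(u_i,\sigma)$ over all these basis vectors. Its size is $O(\log^2N)(q+2)b=O(D^3)$.

Given $u\in T_g+T_{g'}$, split it at a common hub, expand the two parts in the chosen bases, and apply (11) to each basis vector. This shows that
$$\|u\|_{\sigma\triangle\{e\}}\le O(D)\,\|u\|_\sigma\quad\text{if }e\notin Y_\sigma(g)\cup Y_\sigma(g'). \tag{12}$$

Let $\sigma$ contain each pair of $J$ independently with probability $1/(8b)$. Let $J(g)$ consist of $Y_\emptyset(g)$ and of all $e$ with $\Pr[e\in Y_\sigma(g)\mid e\in\sigma]>1/4$. Each pair of the second kind lies in $Y_\sigma(g)$ with probability more than $1/(32b)$. Hence $|J(g)|=O(D^4)$.

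Let $e\notin J(g)\cup J(g')$. One of the two required inequalities is (12) with $\sigma=\emptyset$. For the other, condition on $e\in\sigma$. With probability at least $1/2$, the hypothesis of (12) holds. With probability at least $3/4$, the set $\sigma-e$ avoids $Y(u,\emptyset)\cup Y(u,\{e\})$. For a set $\sigma$ with both properties,
$$\|u\|_Z\le3\|u\|_{\sigma-e}\le O(D)\|u\|_\sigma\le O(D)\|u\|_{Z\cup e}.\qquad\square$$

For each small $Z$, partition the pairs in $[\kappa]-Z$ into $\kappa$ matchings, according to the sum of their labels modulo $\kappa$. This gives at most $\kappa^6\le N^6$ frames. With probability at least $1-N^{-2}$, all of them are regular. In that case let $B(g,Z)$ be the union of the sets $J(g)$ over the frames with first member $Z$. It contains $O(\kappa D^4)$ pairs.

Let $U$ be a uniformly random sequence of $2t$ distinct labels, independent of the earlier choices. An *exception for $g$* is a small set $Z\subseteq U$ together with a pair $e\subseteq U$ that belongs to $B(g,Z)$.

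**Claim 8.3.** *Suppose that the frames above are regular. With probability at least $3/4$ over $U$, each element $g$ has a set $X(g)\subseteq U$ of size $O(D)$ that meets the pair of every exception for $g$.*

*Proof.* Put $j=D+3$. Suppose that $g$ has $11j$ exceptions with disjoint pairs. Join two of them if the small set of one meets the pair of the other. Each small set meets at most five of the pairs, so every subgraph has a vertex of degree at most 10. Greedy selection therefore gives $j$ exceptions whose pairs are disjoint from all of their small sets.

There are at most $(2t)^{7j}$ choices for the positions of such a family in the sequence $U$. Fix the positions, reveal the small sets, and then reveal the pairs one at a time. Each pair lies in the relevant set $B(g,Z)$ with conditional probability $O(D^4/\kappa)$. So such a family exists with probability at most
$$\big(O(t^7D^4/\kappa)\big)^j=\big(O(1/D)\big)^j\le2^{-j}.$$
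There are at most $2N\le2^{D+1}$ elements. Thus, with probability at least $3/4$, no element has such a family. Let $X(g)$ be the union of the pairs in a maximal family of exceptions for $g$ with disjoint pairs. □

By Claim 8.1 and Markov's inequality, the following also holds with probability at least $1-2\kappa^5N^{-8}$: for every small $Z\subseteq U$, at least half of the maximum matchings $J$ on $U-Z$ give regular frames $(Z,J)$.

Fix an outcome with all of these properties, and identify labels with vertices. Extend $F_0$ arbitrarily to a perfect matching $F$ on $V-U$.

To prove (a), put $X=X(g)\cup X(g')$. By Claims 8.2 and 8.3, adding to a small subset of $U$ a disjoint pair from $U-X$ changes the seminorm of $u$ by a factor of at most $O(D)$, in either direction.

Remove such pairs from $Z$ and from $Z'$ until each has at most one vertex outside $X$. This takes at most four steps in total. By parity, the resulting sets are either equal or of the form $Z''+v$ and $Z''+v'$. In the second case choose $w\in U-X-\{v,v'\}$. Adding $\{v',w\}$ and then removing $\{v,w\}$ turns the first set into the second. At most six steps have been used, which proves (a).

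To prove (b), let $d$ be an odd number between $t/(4b)$ and $t/(2b)$. Let $Z'$ be a uniformly random $d$-element subset of $U$. For small $Z\subseteq U$,
$$\Pr[Z\subseteq Z']\ge\big((d-4)/(2t)\big)^5=\Omega(D^{-5}).$$
Conditioned on this event, $Z'-Z$ can be generated in two steps. Choose a uniformly random maximum matching $J$ on $U-Z$, and then choose $(d-|Z|)/2$ of its pairs uniformly at random.

With probability at least $1/2$, the frame $(Z,J)$ is regular. Since $|J|\ge t-3$, the chosen pairs then avoid $Y(u,\emptyset)$ with probability at least $1/2$. In that case (11) gives $\|u\|_{Z'}\ge\|u\|_Z/3$. Therefore
$$\|u\|_\nu=\mathbb E\,\|u\|_{Z'}\ge\Omega(D^{-5})\,\|u\|_Z,$$
which proves (b). □
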